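\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\AIC}{\mathrm{AIC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\df}{\mathrm{df}}

\title{Optimal tuning of histogram trend filtering by counting knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Histogram trend filtering estimates a density by $\ell_1$-penalized Poisson regression on bin counts. It is tuned by an ad hoc AIC that charges one unit per knot, and no guarantee has been available for the tuned estimator. We show that this rule is optimal. With high probability, AIC tracks the Kullback--Leibler loss along the entire solution path. The selected fit therefore satisfies an oracle inequality with leading constant $1+\epsilon$ and remainder of order $(\log n)^2/(\epsilon n)$. The only assumption is that each bin has a polylogarithmic expected count. As a consequence, the tuned estimator attains the minimax rate over total-variation classes with no logarithmic loss. For densities bounded above and below, our range for the number of bins is sharp up to logarithms: with a large multiple of $n$ bins, AIC is inconsistent. Stein's lemma does not apply to counts, and we replace it by a packing argument based on a periodicity of the set of possible fits.
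\end{abstract}

\section{Introduction}

\subsection{Tuning a nonparametric density estimate}

Suppose that $y_1,\ldots,y_n$ are independent draws from an unknown density $f_0$ on $[0,1]$. Histogram trend filtering \citep{MS15} bins the sample and fits a piecewise polynomial log-intensity to the counts. It is fast, it places its own knots, and it is meant to require no input from the user. The last property rests on a simple rule for the penalty parameter: add the number of knots to the negative log likelihood, and minimize along the solution path. Madrid Padilla and Scott borrow this rule from Gaussian regression and describe it as ad hoc. Their risk bounds concern deterministic penalties, and so do not cover the estimator that is run in practice.

There are good reasons to doubt the rule. The knots are chosen from exponentially many configurations, a setting in which AIC usually overfits. Moreover, the number of knots is a derivative of the fit with respect to the data, while the data are integers. For general convex penalties, such a derivative says nothing about overfitting (Section~\ref{sec:examples}).

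We prove that the rule is nevertheless correct, in three senses.
\begin{enumerate}
\item It does essentially as well as an oracle who knows $f_0$ and picks the best penalty for the observed sample. No smoothness is assumed.
\item It attains minimax rates. In particular, the piecewise linear estimator with the default of $10\,n^{2/5}$ bins attains the rate $n^{-4/5}$.
\item For densities bounded above and below, it works with up to a small multiple of $n/(\log n)^7$ bins. This cannot be extended to a large multiple of $n$ bins.
\end{enumerate}

\subsection{Histogram trend filtering and its AIC}

Fix a degree $k\ge0$, and divide $[0,1]$ into $D\ge k+2$ intervals $I_j$ of equal length. Let $x_j$ be the number of observations in $I_j$, and put
\[
\mu_j=n\int_{I_j}f_0,\qquad \theta^0_j=\log\mu_j,\qquad m=\min_j\mu_j .
\]
Write $\Delta=\Delta^{(k+1)}$ for the difference operator
\[
(\Delta\theta)_i=\sum_{q=0}^{k+1}(-1)^q\binom{k+1}{q}\theta_{i+q},\qquad 1\le i\le D-k-1 .
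\]
The estimator $\hat\theta_\tau$ is the solution of
\begin{equation}\label{eq:htf}
\underset{\theta\in\R^D}{\text{minimize}}\quad l(\theta)+\tau\|\Delta\theta\|_1,
\qquad l(\theta)=\sum_{j=1}^D\{e^{\theta_j}-x_j\theta_j\}.
\end{equation}
A unique solution exists for all $\tau\ge0$ if no bin is empty, and for all $\tau>0$ if at least $k+1$ bins are occupied. Constants are not penalized, so $\sum_j\exp(\hat\theta_{\tau,j})=n$. The density estimate $\hat f_\tau$ equals $(D/n)\exp(\hat\theta_{\tau,j})$ on $I_j$. The criterion of \citet{MS15} is
\[
\AIC_\tau=l(\hat\theta_\tau)+\df_\tau,\qquad
\df_\tau=k+1+\#\{i:(\Delta\hat\theta_\tau)_i\neq0\}.
\]
By an \emph{AIC choice} from a set of candidates we mean any candidate whose criterion is within $1$ of the infimum over that set.

Our loss is $\KL(f_0,\hat f)=\int f_0\log(f_0/\hat f)$. If $\bar f_D$ is obtained by averaging $f_0$ over each bin, then
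\begin{equation}\label{eq:split}
\KL(f_0,\hat f_\tau)=\KL(f_0,\bar f_D)+\frac{L_\tau}{n},\qquad
L_\tau=\sum_j\mu_j(\theta^0_j-\hat\theta_{\tau,j}).
\end{equation}
Only $L_\tau$ depends on $\tau$. A direct calculation gives
\begin{equation}\label{eq:opt}
\AIC_\tau-l(\theta^0)-L_\tau=\df_\tau-\langle x-\mu,\hat\theta_\tau-\theta^0\rangle .
\end{equation}
The inner product is the \emph{optimism} of the fit: the amount by which the in-sample likelihood understates its loss. The question is whether counting knots measures it.

\section{Connections with previous work}

For families of linear estimators that are not too large, the optimality of AIC and $C_p$ goes back to \citet{Shi81} and \citet{Li87}; see \citet{CAD21} for finite-sample bounds. \citet{BR06} study AIC-type penalties for regular histograms. For exponentially large families of unpenalized fits, heavier penalties are necessary \citep{BM07}.

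In Gaussian regression, the shrinkage of an $\ell_1$ penalty offsets this search on average. By the lemma of \citet{Ste81}, the expected optimism equals the expected dimension of the active subspace \citep{ZHT07,TT12}. This is the origin of $\df_\tau$, but it is a statement about means at a fixed $\tau$. \citet{BZ21} bound the variance in Stein's formula and deduce oracle inequalities for selection among finitely many Lipschitz estimators. \citet{MM21} obtain control uniformly in the lasso penalty for Gaussian random designs. These arguments rely on continuous noise.

For counts, the analogue of Stein's lemma involves refitting with one observation removed \citep{Hud78,Efr04}, and it does not reduce to a count of knots. The closest results we know are those of \citet{NK16}, who derive an AIC for the lasso in generalized linear models of fixed dimension, and \citet{FHS13}, who prove asymptotic efficiency of AIC for penalized likelihood under regularity conditions on the design and the penalty. Written as a lasso, problem (\ref{eq:htf}) has a design with condition number of order $D^{k+1}$. We allow $D$ to be nearly $n$, and $\tau$ to be arbitrary.

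Finally, there are rates for penalties chosen by the theorist. The rate $n^{-(2k+2)/(2k+3)}$ is classical in regression \citep{MvdG97,Tib14}. For densities it appears in \citet{BS19} when $k=0$, and in \citet{HZLL26} for a log-spline estimator under a norm constraint. \citet{SBSM22} treat exponential family trend filtering with a boundedness constraint or an additional penalty. The bounds of \citet{MS15} for the binned estimator are slower than $n^{-1/2}$. The exponent in Theorem~\ref{thm:rate} below is thus the familiar one. What is new is that AIC attains it.

\section{Main results}

\subsection{Knots and optimism}

Throughout we write
\[
\Lambda=\log n,\qquad \epsilon_n=(\Lambda^7/m)^{1/4}.
\]
Our first result compares the realized number of knots with the realized optimism, along the whole path. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
Fix $k\ge0$ and $a>0$. There is a constant $C=C(k,a)$ such that the following holds for all $n\ge2$, all $D\ge k+2$ and every density $f_0$ with $m\ge C\Lambda^7$. With probability at least $1-n^{-a}$, no bin is empty and, simultaneously for all $\tau\ge0$,
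\begin{align}
\big|\df_\tau-\langle x-\mu,\hat\theta_\tau-\theta^0\rangle\big|
&\le C\big\{\epsilon_nL_\tau+\Lambda\sqrt{L_\tau+1}\big\},\label{eq:main}\\
\df_\tau&\le C\Lambda\,(L_\tau+1).\label{eq:knots}
\end{align}
\end{theorem}

The idea of the proof is as follows. After $k+1$ cumulative summations, which preserve the integer lattice, the data sets that produce a given fit form a box. The box has side $2\tau$ in $D-\df_\tau$ directions and is flat in the other $\df_\tau$. For continuous data, one can read off the number of flat directions by dilating and comparing volumes. This is the classical mechanism behind Steiner-type formulas \citep[see][]{MT14}. A dilation, however, destroys the lattice.

The key observation is that \emph{the set of fits attainable from integer data is periodic in $\tau$ with period one}, if negative data are allowed. We may therefore change $\tau$ by an integer, thicken each flat direction to unit width, and rescale, and the boxes remain disjoint. Each degree of freedom contributes exactly one factor of the scale to the volume. The result is an exponential inequality for optimism minus degrees of freedom. We never need the knots to be stable under perturbation of the counts.

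\subsection{Model selection}

By (\ref{eq:opt}), Theorem~\ref{thm:main} says that $\AIC_\tau$ estimates $L_\tau$ up to a term that does not depend on $\tau$. This gives an oracle inequality. The same criterion can also choose the degree and the number of bins.

\begin{theorem}\label{thm:oracle}
Fix $\bar k\ge0$ and $a>0$. There is $C=C(\bar k,a)$ such that the following hold for all $n\ge2$ and $\epsilon\in(0,1]$.
\begin{description}
\item[Part A.] Let $k\le\bar k$ and $m\ge C\epsilon^{-4}\Lambda^7$. With probability at least $1-n^{-a}$, for every set $\mathcal T\subset[0,\infty)$ and every AIC choice $\hat\tau$ from $\mathcal T$,
\[
L_{\hat\tau}\le(1+\epsilon)\inf_{\tau\in\mathcal T}L_\tau+\frac{C\Lambda^2}{\epsilon},
\]
and hence
\begin{equation}\label{eq:oracle}
\KL(f_0,\hat f_{\hat\tau})\le(1+\epsilon)\inf_{\tau\in\mathcal T}\KL(f_0,\hat f_\tau)+\frac{C\Lambda^2}{\epsilon\,n}.
\end{equation}
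\item[Part B.] Suppose that $f_0\le n$. Call $(D,k,\tau)$ admissible if $k\le\bar k$, $D\ge k+2$, $\tau\ge0$, and all $D$ expected counts are at least $C\epsilon^{-4}\Lambda^7$. Use the criterion $\AIC_\tau-n\log D$. With probability at least $1-n^{-a}$, inequality (\ref{eq:oracle}) holds for every AIC choice from every set of admissible triples, with the infimum taken over that set.
\end{description}
\end{theorem}

The set $\mathcal T$ may depend on the data. Thus the theorem covers the full path, a fixed grid, and the data-driven grids used by software. The benchmark is the smallest \emph{realized} loss. In particular, if $m/\Lambda^7\to\infty$ and $\inf_\tau L_\tau/\Lambda^2\to\infty$ in probability, then $L_{\hat\tau}/\inf_\tau L_\tau\to1$ in probability.

The hypothesis on $m$ can be checked from the histogram. By Chernoff's bound, a bin with expected count below a level $m_0$ contains $2m_0$ or more observations with probability at most $e^{-m_0/3}$.

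\subsection{Rates of convergence}

For $b>0$, let $\mathcal F_k(b)$ be the set of densities on $[0,1]$ such that $|\log f|\le b$ and the $k$th weak derivative of $\log f$ has total variation at most $b$. Put $\gamma_0=2/3$, and $\gamma_k=(k+1)/(2k+3)$ for $k\ge1$.

\begin{theorem}\label{thm:rate}
Let $n^{\gamma_k}\le D\le n/\Lambda^8$, and let $\hat\tau$ be an AIC choice from $[0,\infty)$. The estimate may be defined arbitrarily if some bin is empty. Then
\[
\sup_{f_0\in\mathcal F_k(b)}\E\min\{1,\KL(f_0,\hat f_{\hat\tau})\}\le C(k,b)\,n^{-\frac{2k+2}{2k+3}} .
\]
\end{theorem}

The same bound follows for the squared Hellinger risk. It is minimax optimal, because $\mathcal F_k(b)$ contains a H\"older ball of smoothness $k+1$ around the uniform density \citep[see][Chapter 2]{Tsy09}. Since $\gamma_1=2/5$, the theorem covers the default $D=10\,n^{2/5}$ of \citet{MS15} with $k=1$. By Part B of Theorem~\ref{thm:oracle}, choosing $k\le\bar k$ by AIC with $D=\lceil n^{2/3}\rceil$ attains the rates for all $k\le \bar k$ at once.

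\subsection{Too many bins}

One might expect finer bins to cost only computation, since the penalty controls the smoothness of the fit. This is false once the penalty is chosen by AIC.

\begin{theorem}\label{thm:fail}
Let $c_k=e^{-6k-7}$. Suppose that $f_0\le b$ and $D\ge 2bn/c_k$. For every sample that occupies at least $k+1$ bins, and every AIC choice $\hat\tau$ from $(0,\infty)$,
\[
\int|\hat f_{\hat\tau}-f_0|\ge c_k .
\]
\end{theorem}

For densities bounded above and below, the transition from optimality to inconsistency therefore occurs at $D\asymp n$, up to a power of $\log n$. Binning is a statistical requirement of the tuned method, as well as a computational device.

\section{Examples and discussion}\label{sec:examples}

\subsection{Densities that are covered}

Take $D\asymp n^{2/5}$. The third test density of \citet{MS15} combines a smooth bump, a narrow spike and a jump, and is at least $1/40$. For it $m\asymp n^{3/5}$, so Theorem~\ref{thm:oracle} applies with any $\epsilon$ above a multiple of $n^{-3/20}\Lambda^{7/4}$. Part A also covers unbounded densities, and densities that vanish at a moderate rate. For example, $f_0(y)=6y(1-y)$ has $m\asymp n^{1/5}$. It does not cover a normal mixture binned over the whole range of the sample, since the outer bins are then nearly empty.

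\subsection{Other penalties}

Theorem~\ref{thm:main} is not a consequence of convexity and large counts alone. Let $\phi$ be the piecewise linear interpolant of $\exp$ at the points $\log(i/2)$, $i=1,2,\ldots$, extended to the left by a constant. Minimize $l(\theta)+\sum_j\phi(\theta_j)$. Since $i/2$ lies in the interior of the subdifferential of $\phi$ at $\log(i/2)$, the solution is $\hat\theta_j=\log(x_j/2)$, and it is locally constant around every vector of positive integers. Degrees of freedom computed by differentiation are zero. Yet the optimism is $\sum_j(x_j-\mu_j)\log(x_j/\mu_j)$, which is of order $D$ for large counts.

What matters is the arithmetic of the penalty. The proof of Theorem~\ref{thm:main} uses only the properties of the difference matrix listed in (\ref{eq:M}) below, together with the fact that constants are not penalized. These properties pass to Kronecker products, with a larger value of $h$. Hence Theorem~\ref{thm:main} and Part A of Theorem~\ref{thm:oracle} also hold for multivariate histograms penalized by mixed differences, such as the Hardy--Krause variation of the log-density. In that case the term $k+1$ in $\df_\tau$ becomes the dimension of the unpenalized space, and the constants depend on the number of variables.

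\section{Conclusion}

We have shown that counting knots measures the optimism of histogram trend filtering along its whole solution path, even though the data are discrete. The tuning rule proposed with the method is therefore as good as an oracle to first order, and it yields minimax rates with no input from the user. We have not optimized the exponent in the condition $m\ge C(\log n)^7$, and our constants are not explicit. It remains open whether a growing minimum expected count is enough, and how AIC behaves when only the tail bins are sparse.

\appendix
\section{Proof of technical results}

\subsection{Proof of Theorem \ref{thm:main}}

Constants $C$ depend only on $k$ and $a$, and may change from line to line. Put
\[
\kappa=(\Lambda/m)^{1/2},\qquad \delta=(\Lambda\kappa)^{1/2}=\epsilon_n/\Lambda,\qquad r=\lceil\Lambda\rceil,\qquad h=2^{k+1}.
\]
Since $Dm\le n$, taking the constant in the hypothesis large makes $n$ as large, and $\kappa$, $\delta$ and $\epsilon_n$ as small, as we wish. Also $D\le n$ and $\kappa\le\delta^2$.

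\paragraph{Lattice coordinates.}
Let $M$ be the $D\times D$ lower triangular matrix with $M_{i+q,i}=(-1)^q\binom{k+1}{q}$. Its first $D-k-1$ columns form $\Delta^T$, and we call these indices \emph{penalized}. Its inverse is $(k+1)$-fold cumulative summation, with entries $\binom{i-j+k}{k}\le(i-j+1)^k$ for $i\ge j$. Thus
\begin{equation}\label{eq:M}
\begin{gathered}
M\text{ has integer entries and determinant }1,\\
\text{its rows and columns have $\ell_1$ norm at most }h,\\
\text{the entries of $M^{-1}$ lie in }[0,n^k].
\end{gathered}
\end{equation}
We always write $X=M^{-1}x$. The map $x\mapsto X$ is a bijection of $\Z^D$.

For $\theta\in\R^D$, let $W=M^{-1}e^\theta$. Let $s_i=\operatorname{sign}(M^T\theta)_i$ for penalized $i$, and $s_i=0$ otherwise. Let $A$ consist of the unpenalized indices and those with $s_i\ne0$, and put $\nu=|A|$. Then $\df_\tau=\nu(\hat\theta_\tau)$. For $c\ge0$ define
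\begin{align*}
F^c_\tau(\theta)&=\{Y\in\R^D:\ Y_i=W_i+\tau s_i\ (i\in A),\ \ |Y_i-W_i|\le\tau+c\ (i\notin A)\},\\
B_\tau(\theta)&=\{Y\in\R^D:\ |Y_i-W_i-\tau s_i|<\tfrac12\ (i\in A),\ \ |Y_i-W_i|\le\tau-\tfrac12\ (i\notin A)\},\\
\Theta_\tau&=\Big\{\theta:\ \sum_je^{\theta_j}=n,\ \ W_i+\tau s_i\in\Z\ (i\in A)\Big\}.
\end{align*}

\begin{lemma}\label{lem:geom}
Let $\tau\ge0$.
\begin{enumerate}
\item[(a)] For any $x\in\R^D$, the vector $\theta$ solves (\ref{eq:htf}) if and only if $X\in F^0_\tau(\theta)$.
\item[(b)] If $\tau'\ge1$ and $\tau'-\tau\in\Z$, then the boxes $B_{\tau'}(\theta)$, $\theta\in\Theta_\tau$, are pairwise disjoint.
\item[(c)] At most $n^{(k+3)\nu}$ elements of $\Theta_\tau$ have a given value of $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the coordinates $M^T\theta$, the gradient of $l$ is $W-X$, and the penalty is the $\ell_1$ norm of the penalized coordinates. So $X\in F^0_\tau(\theta)$ is the subgradient condition.

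(b) Let $Y\in B_{\tau'}(\theta)$, and round $Y$ to a nearest integer vector $X'$ by a fixed rule. For $i\in A$, the number $W_i+\tau's_i$ is an integer, because $\tau'-\tau$ is. Hence $X'\in F^0_{\tau'}(\theta)$. By (a), $\theta$ solves (\ref{eq:htf}) with data $MX'$ and penalty $\tau'$. The objective is strictly convex, so $Y$ determines $\theta$.

(c) Suppose that $\theta$ and $\theta'$ have the same $A$ and that $W_A=W'_A$. Then
\[
\langle e^\theta-e^{\theta'},\theta-\theta'\rangle=\langle W-W',M^T(\theta-\theta')\rangle=0,
\]
because $M^T\theta$ and $M^T\theta'$ vanish off $A$. Thus $\theta=\theta'$. So $\theta$ is determined by the $\nu$ triples $(i,s_i,W_i)$, $i\in A$. Since $W_i\in[0,n^{k+1}]\cap(\Z-\tau s_i)$, each triple takes at most $3n(n^{k+1}+1)\le n^{k+3}$ values.
\end{proof}

\paragraph{From sums to integrals.}
We must compare a lattice sum with an integral in up to $n$ dimensions, while losing only a constant factor. The tool is the reproduction of polynomials by B-splines \citep{Sch46}.

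\begin{lemma}\label{lem:quad}
Let $N\le n$, let $Z\subset\Z^N$ be finite, and let $g$ be positive and continuous on $Z^+=Z+[-r,r]^N$. Suppose that around each point of $Z^+$, as a function of any one coordinate, $\log g$ extends holomorphically to the closed disc of radius $4r$, with derivative bounded by $1/10$. Then
\[
\sum_{X\in Z}g(X)\le e\int_{Z^+}g .
\]
\end{lemma}

\begin{proof}
Let $\beta$ be the density of a sum of $r$ independent uniform variables on $[-\frac12,\frac12]$. Its Fourier transform vanishes to order $r$ at the nonzero multiples of $2\pi$. By Poisson summation, $\sum_{i\in\Z}(p\beta)(i-y)=\int p\beta$ for every real $y$ and every polynomial $p$ of degree less than $r$.

Let $\varphi$ be positive on $[-r/2,r/2]$ with $\varphi(0)=1$, and suppose that $|(\log\varphi)'|\le1/10$ on the disc of radius $4r$ about $0$. On $[-r/2,r/2]$ we have $\varphi\ge e^{-r/20}$. By Cauchy's estimate, on that interval $\varphi$ is within $\frac87e^{2r/5}8^{-r}$ of its Taylor polynomial of degree $r-1$. Since $r\ge\max(2,\Lambda)$,
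\[
\sum_{i\in\Z}(\varphi\beta)(i-y)\le\Big(1+\tfrac{16}{7}e^{9r/20}8^{-r}\Big)\int\varphi\beta\le(1+e^{-r})\int\varphi\beta\le\Big(1+\frac1n\Big)\int\varphi\beta .
\]
Let $\beta_N$ be the product of $N$ copies of $\beta$. For $Y\in Z+[-r/2,r/2]^N$, apply the last inequality to one coordinate at a time. All points involved lie in $Y+[-r/2,r/2]^N\subset Z^+$, and we obtain
\[
\sum_{X\in Z}g(X)\beta_N(X-Y)\le\sum_{X\in\Z^N}g(X)\beta_N(X-Y)\le e\int_{Z^+}g(X)\beta_N(X-Y)\,dX .
\]
The left side vanishes for all other $Y$. Integrating over $Y$ proves the lemma.
\end{proof}

\paragraph{An exponential inequality.}
Let $P_j(y)=e^{-\mu_j}\mu_j^y/\Gamma(y+1)$ and $P(x)=\prod_jP_j(x_j)$, so that $P$ is the law of independent Poisson counts. With $\psi=\Gamma'/\Gamma$, Stirling's expansion gives an absolute constant $C_0$ such that
\begin{equation}\label{eq:score}
|(\log P_j)'(y)|=|\psi(y+1)-\log\mu_j|\le C_0\,\frac{|y-\mu_j|+1}{\mu_j}
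\qquad(y\in\mathbb C,\ |y-\mu_j|\le\mu_j/2).
\end{equation}
For a constant $K\ge1$, let
\[
G_K=\{x\in\Z^D:\ |x_j-\mu_j|\le K\sqrt{\mu_j\Lambda}\text{ for all }j\}.
\]
On $G_K$ we have $|x_j-\mu_j|\le K\kappa\mu_j\le\mu_j/8$.

Given $\theta$, let $u=\theta-\theta^0$, and let $v_j$ be $u_j$ clipped to $[-1,1]$. Put
\[
d=e^\theta-\mu,\qquad R=\{j:|u_j|\le1\},\qquad V=\sum_j\mu_jv_j^2,\qquad
T=\sum_{j\in R}d_j\{\psi(x_j+1)-\log\mu_j\}.
\]
Thus $V$ is a truncated loss, and $T$ will turn out to be close to the optimism. Note that $|d_j|\le2\mu_j|v_j|$ for $j\in R$, and that $|R^c|\le V/m$.

\begin{lemma}\label{lem:exp}
There are $t_0=t_0(k)\in(0,1/8]$ and $C=C(k,K)$ such that, for all $\tau\ge0$ and $|t|\le t_0$,
\[
\sum_{\theta\in\Theta_\tau}\ \sum_{x\in G_K:\,X\in F^3_\tau(\theta)}
P(x)\exp\big\{t(T-\nu)-C(t^2+\delta^2)(\nu+V)\big\}\le e^7 .
\]
\end{lemma}

\begin{proof}
Fix $\theta\in\Theta_\tau$, and let $Z$ be the set of vectors $X$ in the inner sum. They all have the same coordinates in $A$. Define
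\[
g(Y)=\prod_{j\in R}P_j\big((MY)_j-td_j\big),\qquad \rho=1-t .
\]

\emph{Step 1: translation.} We have $(\log P_j)''(y)=-\psi'(y+1)\ge-2/\mu_j$ for $y\ge\mu_j/2$. Also $P_j(x_j)\le1$ for $j\notin R$. Taylor's formula therefore gives
\begin{equation}\label{eq:s1}
P(x)\exp(tT-Ct^2V)\le g(X),\qquad X\in Z .
\end{equation}

\emph{Step 2: the coordinates outside $A$.} Suppose that $Y\in\mathbb C^D$ is within $5r$ of a point of $Z$ in supremum norm. For $j\in R$, the argument $y=(MY)_j-td_j$ satisfies $|y-\mu_j|\le\mu_j(C\kappa+2|tv_j|)\le\mu_j/2$. By (\ref{eq:score}),
\begin{equation}\label{eq:smooth}
|(\log P_j)'(y)|\le C\kappa+2C_0|tv_j| .
\end{equation}
If $t_0$ is small, each partial derivative of $\log g$ at such a $Y$ is at most $h(C\kappa+2C_0t_0)\le1/10$ in modulus. Let $Z^+\subset\R^{A^c}$ be the $r$-neighborhood, in supremum norm, of the projection of $Z$. Lemma~\ref{lem:quad} yields
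\begin{equation}\label{eq:s2}
\sum_{X\in Z}g(X)\le e\int_{Z^+}g(W_A+\tau s_A,\,Y_{A^c})\,dY_{A^c}.
\end{equation}

\emph{Step 3: the coordinates in $A$.} Choose $\tau'\in\tau+\Z$ such that
\[
\tau+r+4\le\rho\tau'<\tau+r+6 .
\]
This choice does not depend on $\theta$. Let
\[
U_\theta=\{Y:\ |Y_i-W_i-\rho\tau's_i|<\rho/2\ (i\in A),\ \ Y_{A^c}\in Z^+\}.
\]
A point $Y\in U_\theta$ differs from $(W_A+\tau s_A,Y_{A^c})$ by a vector $\eta$ supported on $A$, with $\|\eta\|_\infty\le r+7\le5r$. Hence $\|M\eta\|_1\le C\Lambda\nu$ and $\|M\eta\|_2\le C\Lambda\sqrt\nu$. By (\ref{eq:smooth}), the values of $\log g$ at the two points differ by at most
\[
C\Lambda\kappa\nu+C\Lambda\sqrt{\nu V/m}\le C\delta^2(\nu+V).
\]
Averaging over $Y_A$, which ranges over a cube of volume $\rho^\nu$, turns (\ref{eq:s2}) into
\begin{equation}\label{eq:s3}
\rho^{\nu}\sum_{X\in Z}g(X)\le e\,\exp\{C\delta^2(\nu+V)\}\int_{U_\theta}g .
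\end{equation}

\emph{Step 4: a common dominating function.} For $\xi\in\R^D$ put
\[
Q(\xi)=\prod_{j=1}^D\big[P_j(\xi_j)\mathbf 1\{\xi_j\ge0\}+n^{-2}\mathbf 1\{|\xi_j|\le3n\}\big].
\]
As a function of $\mu_j$, the integral $\int_0^\infty P_j$ has derivative $\int_{-1}^0P_j>0$, and it tends to $1$ at infinity by Stirling's formula. So it is at most $1$, and $\int Q\le(1+6/n)^D\le e^6$. For $Y\in U_\theta$, every coordinate of $MY-td$ lies in $[-3n,3n]$, and those in $R$ are positive. Therefore
\begin{equation}\label{eq:s4}
g(Y)\le n^{2|R^c|}\,Q(MY-td)\le e^{2\delta^2V}Q(MY-td).
\end{equation}

\emph{Step 5: packing.} For $Y\in U_\theta$, put $Y'=W+(Y-W)/\rho$. If $i\notin A$, then
\[
|Y_i-W_i|\le\tau+3+r\le\rho(\tau'-\tfrac12).
\]
Hence $Y'\in B_{\tau'}(\theta)$. Moreover $MY-td=\rho MY'+t\mu$, and the map $Y'\mapsto\rho MY'+t\mu$ is injective and does not depend on $\theta$. By Lemma~\ref{lem:geom}(b), the sets $MU_\theta-td(\theta)$ are pairwise disjoint. Since $\det M=1$,
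\[
\sum_{\theta\in\Theta_\tau}\int_{U_\theta}Q(MY-td)\,dY\le e^6 .
\]
Combine this with (\ref{eq:s1}), (\ref{eq:s3}), (\ref{eq:s4}) and $\rho^\nu\ge\exp(-t\nu-t^2\nu)$.
\end{proof}

\paragraph{Bounds on a grid of penalties.}
Let $\mathcal G=n^{-(2k+10)}\Z\cap[0,n^{k+1}]$ and $z=x-\mu$. Given $\tau$, $\theta$ and $x$, the number of nearly active constraints is
\[
H=\#\{i\notin A:\ |X_i-W_i|>\tau-1\}.
\]

\begin{lemma}\label{lem:grid}
There is $K=K(a)$ such that, with $P$-probability at least $1-n^{-a-1}$, we have $x\in G_K$ and
\[
\nu\le C\Lambda(V+1),\qquad
|\langle z,v\rangle-\nu|+H\le C\{\epsilon_nV+\Lambda\sqrt{V+1}\}
\]
for all $\tau\in\mathcal G$ and all $\theta\in\Theta_\tau$ with $X\in F^1_\tau(\theta)$.
\end{lemma}

\begin{proof}
By Bernstein's inequality, we can fix $K$ so that each event $E_j=\{|z_j|\le K\sqrt{\mu_j\Lambda}\}$ fails with probability at most $n^{-a-6}$. We establish three groups of bounds. Each holds on $G_K$, outside an event of probability at most $n^{-a-2}$, for all the pairs $(\tau,\theta)$ in the statement.

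First, apply Markov's inequality to Lemma~\ref{lem:exp}. Take a union bound over $\tau\in\mathcal G$ and $t=\pm t_02^{-i}$, $0\le i\le n$. For all these values,
\[
|T-\nu|\le C(|t|+\delta^2/|t|)(\nu+V)+C\Lambda/|t| .
\]
Choosing $|t|$ within a factor of two of $\min\{t_0,\ \delta+\sqrt{\Lambda/(\nu+V)}\}$ gives
\begin{equation}\label{eq:g1}
|T-\nu|\le C\{\delta(\nu+V)+\sqrt{\Lambda(\nu+V)}+\Lambda\}.
\end{equation}

Second, fix $(\tau,\theta)$, and let $x\in G_K$ with $X\in F^1_\tau(\theta)$. For a subset $J$ of the $H$ nearly active indices, form $X^J$ by moving each $X_i$, $i\in J$, two units further from $W_i$ (upwards if $X_i=W_i$). Then $X^J\in F^3_\tau(\theta)$ and $MX^J\in G_{2K}$. The map $(X,J)\mapsto X^J$ is injective, because
\[
J=\{i\notin A:\ |X^J_i-W_i|>\tau+1\}.
\]
By (\ref{eq:score}), $P(MX^J)\ge e^{-C\kappa|J|}P(x)\ge2^{-|J|}P(x)$. Summing over $J$ gives
\[
\sum_{x\in G_K:\,X\in F^1_\tau(\theta)}(3/2)^HP(x)\le\sum_{x\in G_{2K}:\,X\in F^3_\tau(\theta)}P(x).
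\]
Lemma~\ref{lem:exp} with $t=0$ and $2K$ in place of $K$, followed by Markov's inequality and a union bound over $\mathcal G$, now gives
\begin{equation}\label{eq:g2}
H\le C\{\delta^2(\nu+V)+\Lambda\}.
\end{equation}

Third, we bound two sums of independent variables for each fixed $\theta$. For every real $\lambda$,
\[
\E\,e^{\lambda z_j}\mathbf 1_{E_j}\le e^{\mu_j\lambda^2}.
\]
For $|\lambda|\le1$ this follows from the Poisson moment generating function, and for $|\lambda|>1$ from $|z_j|\le\mu_j$ on $E_j$. Hence
\[
P\big(x\in G_K,\ |\langle z,v\rangle|>y\sqrt V\big)\le2e^{-y^2/4},\qquad y>0.
\]
Next let $\zeta_j=\psi(x_j+1)-\log\mu_j-z_j/\mu_j$. On $E_j$ we have $|\zeta_j|\le C\Lambda/\mu_j$. As a function of $\mu_j$, the mean $\E\zeta_j$ vanishes at infinity and has derivative
\[
\E(x_j+1)^{-1}-\mu_j^{-1}=-e^{-\mu_j}/\mu_j .
\]
So $|\E\zeta_j|\le e^{-m}$. Since crudely $\E\zeta_j^2\le n^2$, the Cauchy--Schwarz inequality gives $|\E\zeta_j\mathbf 1_{E_j}|\le1/n$. Also $\|d\|_1\le2n$ and $\sum_{j\in R}(d_j/\mu_j)^2\le4V/m$. By Hoeffding's inequality,
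\[
P\Big(x\in G_K,\ \Big|\sum_{j\in R}d_j\zeta_j\Big|>2+Cy\Lambda\sqrt{V/m}\Big)\le2e^{-y^2/4}.
\]
Take $y=C\sqrt{\Lambda\nu}$ in both bounds, and sum over $\tau\in\mathcal G$ and $\theta\in\Theta_\tau$ using Lemma~\ref{lem:geom}(c). This gives
\begin{equation}\label{eq:g3}
|\langle z,v\rangle|\le C\sqrt{\Lambda\nu V},\qquad
\Big|\sum_{j\in R}d_j\zeta_j\Big|\le2+C\delta^2\sqrt{\nu V}.
\end{equation}

We now combine the three groups. By the definitions,
\[
T-\langle z,v\rangle=\sum_{j\in R}d_j\zeta_j+\sum_{j\in R}z_j(e^{v_j}-1-v_j)-\sum_{j\notin R}z_jv_j .
\]
On $G_K$, the last two sums together are at most $K\kappa V$ in absolute value. With (\ref{eq:g1})--(\ref{eq:g3}), we obtain
\begin{equation}\label{eq:g4}
|\langle z,v\rangle-\nu|+H\le C\{\delta(\nu+V)+\sqrt{\Lambda(\nu+V)}+\Lambda\}.
\end{equation}
Since $\delta$ is small, (\ref{eq:g4}) and the first bound in (\ref{eq:g3}) imply $\nu\le\nu/2+C\Lambda(V+1)$. This is the first claim. Substituting it into (\ref{eq:g4}), and recalling that $\delta\Lambda=\epsilon_n\le1$, gives the second.
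\end{proof}

\paragraph{The whole path.}
The histogram has the law $P$ conditioned on $\sum_jx_j=n$, an event of probability at least $1/(e\sqrt n)$. So the conclusion of Lemma~\ref{lem:grid} holds for the histogram with probability at least $1-n^{-a}$. We work on this event, on which $1\le x_j\le n$ for all $j$.

Both $X_i$ and $W_i(\hat\theta_\tau)$ lie in $[0,n^{k+1}]$. By Lemma~\ref{lem:geom}(a), for $\tau>n^{k+1}$ the fit has no knots and coincides with the fit at $n^{k+1}$. So let $\tau\le n^{k+1}$, write $\hat\theta=\hat\theta_\tau$, and let $\tilde\tau$ be a nearest point of $\mathcal G$. Define $\tilde\theta$ as the minimizer of $l(\theta)+\tilde\tau\|\Delta\theta\|_1$ over the subspace
\[
\{\theta:\ (M^T\theta)_i=0\text{ for all }i\notin A(\hat\theta)\}.
\]
Thus knots may be dropped but not added. The subspace contains the constants, so the subgradient conditions show that $\tilde\theta\in\Theta_{\tilde\tau}$.

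Both fits satisfy $l(\theta)\le l(0)=D$. Since $e^{\theta_j}-x_j\theta_j\ge|\theta_j|-(n+1)\log(n+1)$, both have $\ell_1$ norm at most $n^3$. Both are minimizers over the same subspace, and their fitted counts are at most $n$. Adding their variational inequalities gives
\[
\frac1n\|e^{\hat\theta}-e^{\tilde\theta}\|_2^2
\le\langle e^{\hat\theta}-e^{\tilde\theta},\hat\theta-\tilde\theta\rangle
\le(\tau-\tilde\tau)\big(\|\Delta\tilde\theta\|_1-\|\Delta\hat\theta\|_1\big)\le h\,n^{-2k-7}.
\]
Hence $\|e^{\hat\theta}-e^{\tilde\theta}\|_1\le n^{-k-2}$ and $\|W(\hat\theta)-W(\tilde\theta)\|_\infty\le n^{-2}$.

It follows that $X\in F^1_{\tilde\tau}(\tilde\theta)$, so Lemma~\ref{lem:grid} applies to $(\tilde\tau,\tilde\theta)$. Each dropped knot $i$ has $|X_i-W_i(\hat\theta)|=\tau$, and so is nearly active for $(\tilde\tau,\tilde\theta)$. Therefore
\[
\nu(\tilde\theta)\le\df_\tau\le\nu(\tilde\theta)+H(\tilde\tau,\tilde\theta).
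\]
Also $v_j$ is a Lipschitz function of $e^{\theta_j}$, with constant $e/\mu_j$. So $V$ and $\langle z,v\rangle$ each differ by at most $1$ between the two fits. With $u$, $v$ and $V$ now evaluated at $\hat\theta$, we conclude that
\[
\df_\tau\le C\Lambda(V+1),\qquad
|\df_\tau-\langle z,v\rangle|\le C\{\epsilon_nV+\Lambda\sqrt{V+1}\}.
\]
Finally, $L_\tau=\sum_j\mu_j(e^{u_j}-1-u_j)$, and $e^y-1-y\ge\min(y^2,|y|)/e$ for all real $y$. Hence $V\le eL_\tau$ and
\[
|\langle z,u-v\rangle|\le K\kappa\sum_{j\notin R}\mu_j|u_j|\le eK\kappa L_\tau .
\]
Since $\kappa\le\epsilon_n$, this proves (\ref{eq:main}) and (\ref{eq:knots}). \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

If the constant in $m\ge C\epsilon^{-4}\Lambda^7$ is large enough, then (\ref{eq:opt}) and Theorem~\ref{thm:main} give
\begin{equation}\label{eq:track}
|\AIC_\tau-l(\theta^0)-L_\tau|\le\frac\epsilon3L_\tau+\frac{C\Lambda^2}{\epsilon}\qquad\text{for all }\tau\ge0 .
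\end{equation}
Thus $(1-\epsilon/3)L_{\hat\tau}\le(1+\epsilon/3)L_\tau+C\Lambda^2/\epsilon$ for every $\tau\in\mathcal T$. Part A follows from $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$ and (\ref{eq:split}).

For Part B, increase $a$ so that (\ref{eq:track}) holds at once for the at most $n(\bar k+1)$ admissible pairs $(D,k)$. Put $\xi_D=\log(f_0/\bar f_D)$ and $K_D=\KL(f_0,\bar f_D)=\E\xi_D(y_1)$. Then
\begin{equation}\label{eq:const}
l(\theta^0)-n\log D=\sum_i\xi_D(y_i)+\Big\{n-n\log n-\sum_i\log f_0(y_i)\Big\},
\end{equation}
and the term in braces is the same for all candidates. Since $f_0\le n$ and $\bar f_D\ge1/n$, we have $\xi_D\le2\Lambda$. For real $\xi\le2\Lambda$ and $|\lambda|\le1/(2\Lambda)$,
\[
e^{\lambda\xi}-1-\lambda\xi\le C\lambda^2\Lambda\,(e^{-\xi}-1+\xi).
\]
For $\xi<0$ this follows by comparing power series. For $\xi\ge0$ it follows from $\xi^2\le C\Lambda(e^{-\xi}-1+\xi)$. Because $\E e^{-\xi_D(y_1)}\le1$, we deduce
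\[
\E\exp[\lambda\{\xi_D(y_1)-K_D\}]\le\exp(C\lambda^2\Lambda K_D).
\]
Apply Chernoff's bound with $\lambda=\pm c\epsilon/\Lambda$ for a small constant $c$. With probability at least $1-n^{-a-1}$, all admissible $D$ satisfy
\[
\Big|\sum_i\xi_D(y_i)-nK_D\Big|\le\frac\epsilon3nK_D+\frac{C\Lambda^2}{\epsilon}.
\]
Now use (\ref{eq:split}), (\ref{eq:track}) and (\ref{eq:const}). After subtracting the common term, the criterion differs from $n\KL(f_0,\hat f)$ by at most $(\epsilon/3)\,n\KL(f_0,\hat f)+C\Lambda^2/\epsilon$ for every admissible triple. We conclude as in Part A. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

Here constants depend on $k$ and $b$, and we may assume that $n$ is large. Put $\sigma^2=n/D\ge\Lambda^8$, so that $\mu_j\asymp\sigma^2$ for all $j$. Choose $N=2^{q_0}\asymp n^{1/(2k+3)}$. The target rate is $N/n$. We exhibit one good penalty and then apply Theorem~\ref{thm:oracle}.

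\paragraph{Bias.}
We have $\KL(f_0,\bar f_D)\le\int(f_0-\bar f_D)^2/\bar f_D$. If $k=0$ this is at most $C/D$, since $f_0$ has bounded variation. If $k\ge1$ it is at most $C/D^2$, since $f_0$ is Lipschitz. As $D\ge n^{\gamma_k}$, it is at most $CN/n$ in both cases.

A bound on $\|g\|_\infty+\mathrm{TV}(g^{(k)})$ is preserved, up to constants, by composition with a smooth function and by averaging translates. So the function $g(y)=\log(D\int_y^{y+1/D}f_0)$ has $\mathrm{TV}(g^{(k)})\le C$ on $[0,1-1/D]$. Up to an additive constant, $\theta^0_j=g((j-1)/D)$. Up to sign, a $k$th difference of $g$ with step $1/D$ is $D^{-k}$ times an average of translates of $g^{(k)}$. Hence
\[
\|\Delta\theta^0\|_1\le CD^{-k}.
\]

\paragraph{Noise.}
We expand $z=x-\mu$ in piecewise polynomial wavelets of the type introduced by \citet{Alp93}. Halve $\{1,\ldots,D\}$ repeatedly, as evenly as possible, until only singletons remain. Let $\Pi_q$ be the orthogonal projection onto vectors that are polynomials of degree at most $k$ on each interval of level $q$. For such an interval $I$, put $z_I=\mathbf 1_I(\Pi_{q+1}-\Pi_q)z$. Then $z$ is the orthogonal sum of $\Pi_{q_0}z$ and the $z_I$ of levels $q\ge q_0$.

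Each $z_I$ is orthogonal to polynomials of degree at most $k$. So $M^{-1}z_I$ is supported in $I$ and vanishes at the unpenalized indices. In other words $z_I=\Delta^Tw_I$, where $w_I$ is supported in $I$ and
\[
\|w_I\|_\infty\le|I|^{k+1/2}\|z_I\|_2\le(2^{1-q}D)^{k+1/2}\|z_I\|_2 .
\]
Let $z^*$ be the sum of $\Pi_{q_0}z$ and those $z_I$ with $\|z_I\|_2>\sigma2^{(q-q_0)/4}$. Summing over levels gives
\[
z=z^*+\Delta^Tw,\qquad\|w\|_\infty\le\tau^*:=C\sigma(D/N)^{k+1/2}.
\]
By Rosenthal's inequality, $\E\langle z,\varphi\rangle^{10}\le C\sigma^{10}$ for every unit vector $\varphi$. Each $z_I$ is the projection of $z$ onto a space of dimension at most $2k+2$. So $\E\|z_I\|_2^{10}\le C\sigma^{10}$, and
\[
\E\|z^*\|_2^2\le C\sigma^2N+C\sigma^2\sum_{q\ge q_0}2^q\,2^{-2(q-q_0)}\le C\sigma^2N .
\]
The projections $\Pi_q$ are uniformly bounded in supremum norm, because $\|p\|_\infty\le C|I|^{-1/2}\|p\|_2$ for polynomials $p$ of degree at most $k$ on $I$. By Bernstein's inequality, with probability at least $1-1/n$,
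\[
\|z^*\|_\infty\le C\Lambda\|z\|_\infty\le C\Lambda^{3/2}\sigma\le m/2 .
\]

\paragraph{Rates.}
Work on this event, and let $u=\hat\theta_{\tau^*}-\theta^0$. Comparing the objective at $\hat\theta_{\tau^*}$ and at $\theta^0$ gives
\[
L_{\tau^*}\le\langle z,u\rangle+\tau^*\big(\|\Delta\theta^0\|_1-\|\Delta\hat\theta_{\tau^*}\|_1\big)
\le\langle z^*,u\rangle+2\tau^*\|\Delta\theta^0\|_1 .
\]
The last term is at most $C\sqrt n\,N^{-k-1/2}\le CN$. For $y\ge-1$, convex duality gives
\[
yu_j-(e^{u_j}-1-u_j)\le(1+y)\log(1+y)-y\le y^2 .
\]
Taking $y=2z^*_j/\mu_j$ yields $\langle z^*,u\rangle\le L_{\tau^*}/2+2\|z^*\|_2^2/m$. Hence $L_{\tau^*}\le4\|z^*\|_2^2/m+CN$, and this bound has expectation at most $CN$. Part A of Theorem~\ref{thm:oracle}, with $a=\epsilon=1$, now gives
\[
\E\min\{1,\KL(f_0,\hat f_{\hat\tau})\}\le C(N+\Lambda^2)/n\le CN/n .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

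We first bound the number of knots for any $\tau>0$. Let $w=X-W(\hat\theta_\tau)$, so that $w_i=\pm\tau$ at every knot $i$. On a run of consecutive empty bins, the backward difference of $w$ of order $k+1$ is $(Mw)_j=-\exp(\hat\theta_{\tau,j})<0$.

Suppose that $w$ took the same value $c$ at $k+2$ indices of the run. Then $w-c$ would alternate weakly in sign along these indices, starting with whichever sign we choose. Each differencing leaves a weakly alternating subsequence that is shorter by one. So the difference of order $k+1$ would be nonnegative somewhere in the run, a contradiction.

Each run therefore contains at most $2(k+1)$ knots. There are at most $n+1$ maximal runs and at most $n$ occupied bins, so
\[
\df_\tau\le k+1+n+2(k+1)(n+1)\le6(k+1)n .
\]
Since $l(\hat\theta_\tau)\to\inf l$ as $\tau\to0$, any AIC choice satisfies
\[
\sum_{j:\,x_j>0}x_j\log\frac{x_j}{\exp(\hat\theta_{\hat\tau,j})}
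=l(\hat\theta_{\hat\tau})-\inf l\le6(k+1)n+1\le(6k+7)n .
\]
By Jensen's inequality with weights $x_j/n$, the estimate $\hat f_{\hat\tau}$ gives mass at least $c_k$ to the union of the occupied bins. The true density gives this set mass at most $bn/D\le c_k/2$. The $L_1$ distance is at least twice the difference of these masses. \qed

\begin{thebibliography}{99}\small

\bibitem[Alpert(1993)]{Alp93}
B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24:246--262, 1993.

\bibitem[Bassett and Sharpnack(2019)]{BS19}
R.~Bassett and J.~Sharpnack. Fused density estimation: theory and methods. \emph{J. R. Stat. Soc. B}, 81:839--860, 2019.

\bibitem[Bellec and Zhang(2021)]{BZ21}
P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49:1864--1903, 2021.

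\bibitem[Birg\'e and Massart(2007)]{BM07}
L.~Birg\'e and P.~Massart. Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138:33--73, 2007.

\bibitem[Birg\'e and Rozenholc(2006)]{BR06}
L.~Birg\'e and Y.~Rozenholc. How many bins should be put in a regular histogram. \emph{ESAIM Probab. Stat.}, 10:24--45, 2006.

\bibitem[Cauchois et~al.(2021)]{CAD21}
M.~Cauchois, A.~Ali and J.~Duchi. A comment and erratum on ``Excess optimism: how biased is the apparent error of an estimator tuned by SURE?'' arXiv:2112.14353, 2021.

\bibitem[Efron(2004)]{Efr04}
B.~Efron. The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.}, 99:619--632, 2004.

\bibitem[Flynn et~al.(2013)]{FHS13}
C.~J. Flynn, C.~M. Hurvich and J.~S. Simonoff. Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models. \emph{J. Amer. Statist. Assoc.}, 108:1031--1043, 2013.

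\bibitem[Hou et~al.(2026)]{HZLL26}
Y.~Hou, Z.~Zhao, Y.~Li and M.~van der Laan. HAL-MLE log-splines density estimation (Part I: univariate). arXiv:2602.16259, 2026.

\bibitem[Hudson(1978)]{Hud78}
H.~M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. \emph{Ann. Statist.}, 6:473--484, 1978.

\bibitem[Li(1987)]{Li87}
K.-C. Li. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.}, 15:958--975, 1987.

\bibitem[Madrid Padilla and Scott(2015)]{MS15}
O.~H. Madrid Padilla and J.~G. Scott. Nonparametric density estimation by histogram trend filtering. arXiv:1509.04348, 2015.

\bibitem[Mammen and van de Geer(1997)]{MvdG97}
E.~Mammen and S.~van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.}, 25:387--413, 1997.

\bibitem[McCoy and Tropp(2014)]{MT14}
M.~B. McCoy and J.~A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.}, 51:926--963, 2014.

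\bibitem[Miolane and Montanari(2021)]{MM21}
L.~Miolane and A.~Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.}, 49:2313--2335, 2021.

\bibitem[Ninomiya and Kawano(2016)]{NK16}
Y.~Ninomiya and S.~Kawano. AIC for the Lasso in generalized linear models. \emph{Electron. J. Stat.}, 10:2537--2560, 2016.

\bibitem[Sadhanala et~al.(2022)]{SBSM22}
V.~Sadhanala, R.~Bassett, J.~Sharpnack and D.~J. McDonald. Exponential family trend filtering on lattices. arXiv:2209.09175, 2022.

\bibitem[Schoenberg(1946)]{Sch46}
I.~J. Schoenberg. Contributions to the problem of approximation of equidistant data by analytic functions. \emph{Quart. Appl. Math.}, 4:45--99, 1946.

\bibitem[Shibata(1981)]{Shi81}
R.~Shibata. An optimal selection of regression variables. \emph{Biometrika}, 68:45--54, 1981.

\bibitem[Stein(1981)]{Ste81}
C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.

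\bibitem[Tibshirani(2014)]{Tib14}
R.~J. Tibshirani. Adaptive piecewise polynomial estimation via trend filtering. \emph{Ann. Statist.}, 42:285--323, 2014.

\bibitem[Tibshirani and Taylor(2012)]{TT12}
R.~J. Tibshirani and J.~Taylor. Degrees of freedom in lasso problems. \emph{Ann. Statist.}, 40:1198--1232, 2012.

\bibitem[Tsybakov(2009)]{Tsy09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Zou et~al.(2007)]{ZHT07}
H.~Zou, T.~Hastie and R.~Tibshirani. On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.}, 35:2173--2192, 2007.

\end{thebibliography}
\end{document}
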